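# The Largest Boosting Gap When Few Columns Are Missing

Claude

*Autonomous unpublished manuscript*

## Abstract

Nie, Warmuth, Vishwanathan and Zhang (2013) showed that deleting $s$ of the $n$ columns of a Hadamard game lowers its value by at least about $\sqrt s/n$. They conjectured that no sign matrix of the same shape and value loses more, and checked this for $s\le 2$. We find the largest possible loss when $s\to\infty$ and $s=n^{o(1)}$. For $n$ a power of two or the order of a Paley matrix, it is $(\sqrt{\pi/2}+o(1))\sqrt s/n$. So in this range their lower bound can be improved by the factor $\sqrt{\pi/2}$, and by no more. Suitable Hadamard matrices attain the maximum asymptotically. The Sylvester matrix does not: its constant is $1$ when $s$ is a power of four. The upper bound holds for all matrices with entries in $[-1,1]$ and at most $n$ rows, and it fails if $O_s(\log n)$ further rows are allowed.

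## 1. Boosting with almost all columns

In the game view of Boosting, the rows of a matrix $\mathbf U$ are examples and its $n$ columns are hypotheses. A vector $\mathbf w$ in the probability simplex $\mathcal S^n$ is a vote among the hypotheses, and $\mathbf{Uw}$ lists its margins. Nie et al. (2013) include every row together with its negation, which gives a game of value
$$\mathrm{val}_D(\mathbf U)=-\min_{\mathbf w\in\mathcal S^n}\|\mathbf{Uw}\|_\infty .$$
If this value is zero, then the best $t$ columns fall short of it by
$$\mathrm{gap}_t(\mathbf U)=\min\{\|\mathbf{Uw}\|_\infty:\ \mathbf w\in\mathcal S^n,\ |\mathrm{supp}\,\mathbf w|\le t\}.$$

Let $\mathbf H$ be a Hadamard matrix of order $n$ whose first row is all ones, and let $\hat{\mathbf H}$ consist of the other rows. Adapting an argument of Ben-Tal et al. (2001), Nie et al. prove
$$\mathrm{gap}_t(\hat{\mathbf H})\ \ge\ \sqrt{\frac{n-t}{(n-1)t}}.\tag{1}$$
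Their first conjecture asks for an additional factor $\sqrt{\log n}$, as in the bound of Klein and Young (1999), for $t$ up to a fraction of $n$. Grønlund et al. (2019) refuted it by showing that the gap is always $O(\sqrt{\log(2+n/t)/t})$ (see also Reis and Rothvoss, 2022).

Their second conjecture says that $\hat{\mathbf H}$ has the largest gap among all $(n-1)\times n$ sign matrices with $\mathrm{val}_D=0$. For large $n$, their evidence is the case $t\ge n-2$. We continue from that end and put $t=n-s$.

For $s=o(n)$, the bound (1) is $(1+o(1))\sqrt s/n$. The upper bound above gives only $O(1/\sqrt n)$, and applying the theorem of Spencer (1985) to the lightest columns gives $O(\sqrt{s\log(n/s)}/n)$. We remove the logarithm and determine the constant in the range
$$s\to\infty,\qquad \frac{\log s}{\log n}\to0.\tag{2}$$
Section 2 gives Hadamard matrices with constant at least $\sqrt{\pi/2}$. Section 3 shows that no matrix with at most $n$ rows has a larger one. The latter result is an approximate Carathéodory theorem for the sup norm with a sharp constant.[^1]

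[^1]: For sharp bounds in the Euclidean norm, see Tinarrage (2026).

## 2. Lower bounds with scattered Hadamard matrices

Call a Hadamard matrix $\mathbf H$ with all-ones first row *scattered* if every nonempty set $J$ of columns with $|J|$ even satisfies
$$\Big|\sum_{r=1}^n\prod_{i\in J}H_{ri}\Big|\ \le\ 3|J|\,n^{3/4}.\tag{3}$$

**Theorem 1** *In the range (2), every scattered Hadamard matrix satisfies*
$$\mathrm{gap}_{n-s}(\hat{\mathbf H})\ \ge\ \big(\sqrt{\pi/2}-o(1)\big)\frac{\sqrt s}{n}.$$
*The Paley matrix of order $q+1$ is scattered for every prime power $q\equiv3 \pmod 4$. Scattered matrices also exist in every sufficiently large order $2^k$.*

**Proof** Let $\mathbf w\in\mathcal S^n$ vanish on a set $S$ of size $s$. Then
$$0=n\langle\mathbf 1_S,\mathbf w\rangle=\langle\mathbf H\mathbf 1_S,\mathbf{Hw}\rangle=s+\langle\hat{\mathbf H}\mathbf 1_S,\hat{\mathbf H}\mathbf w\rangle .$$
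Put $X=s^{-1/2}\sum_{i\in S}H_{ri}$ for a uniformly random row $r$. By Hölder's inequality,
$$\|\hat{\mathbf H}\mathbf w\|_\infty\ \ge\ \frac{s}{\|\mathbf H\mathbf 1_S\|_1}=\frac{\sqrt s}{n\,\mathbb E|X|}.$$

Fix $j$ and expand $\mathbb E X^{2j}$ into products of $2j$ entries. A product in which every column occurs an even number of times has mean $1$. By (3), every other product has mean at most $6jn^{-1/4}$ in absolute value. So $\mathbb EX^{2j}$ is within $6j\,s^jn^{-1/4}=o(1)$ of the corresponding moment for independent signs.

Thus all even moments of $X$ tend to those of a standard Gaussian $g$, uniformly in $S$, and $|X|$ converges in distribution to $|g|$. Since $\mathbb EX^2=1$, we get $\mathbb E|X|\to\sqrt{2/\pi}$. This proves the bound.

*Paley matrices.* Following Paley (1933), index rows and columns by $\mathbb F_q\cup\{\infty\}$, and let $\chi$ be the quadratic character. Row $\infty$ is all ones. For $x\in\mathbb F_q$, put $H_{x\infty}=-1$, $H_{xx}=1$, and $H_{xa}=\chi(a-x)$ otherwise.

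Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.41) says that $|\sum_x\chi(\prod_{i=1}^j(a_i-x))|\le(j-1)\sqrt q$ for distinct $a_1,\dots,a_j$ and $j\ge1$. Each set $J$ in (3) contains a finite column. Allowing for row $\infty$ and the diagonal entries, the sum in (3) is at most $|J|\sqrt n+|J|+1$, which suffices.

*Order $2^k$.* We modify blocks of rows of the Sylvester matrix without changing their spans, a form of switching (cf. Orrick, 2008). Let $\ell=\lfloor k/3\rfloor$ and $F=\mathbb F_{2^{k-\ell}}$. Choose an $\ell$-dimensional $\mathbb F_2$-subspace $V\subset F$ and an element $\beta\in F\setminus V$.

Rows are pairs $(a,\tau)\in F\times V$, and columns are pairs $c=(x,\xi)\in F\times V^*$, where $V^*$ is the dual space. Define $\theta_a(c)\in V^*$ by $\theta_a(c)(\tau)=\xi(\tau)+\mathrm{Tr}(ax\tau)$. Given functions $f_a:V^*\to\{\pm1\}$, put
$$H_{(a,\tau),c}=f_a(\theta_a(c))\,(-1)^{\theta_a(c)(\tau)+\mathrm{Tr}(\beta ax)} .$$

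If all $f_a$ equal $1$, the exponent is $\xi(\tau)+\mathrm{Tr}(a(\tau+\beta)x)$. Since $\tau+\beta\neq0$, the rows are then the distinct characters of $F\times V^*$. Those with a given $a$ span the space of all functions $(-1)^{\mathrm{Tr}(\beta ax)}g(\theta_a(c))$ with $g:V^*\to\mathbb R$. Multiplication by $f_a\circ\theta_a$ is an isometry of that space. Hence $\mathbf H$ is Hadamard for every choice of the $f_a$.

Take $f_0=1$, so that row $(0,0)$ is all ones. Choose all values of the other $f_a$ independently and uniformly. Fix $J$ of size $j\ge2$ and a column $c_1\in J$. Call $a$ *bad* if $a=0$, or if $\theta_a(c_1)=\theta_a(c)$ for some other $c\in J$. For each such $c$, this equality holds for at most $|F|/|V|$ values of $a$. So the rows with bad $a$ contribute at most $j|F|\le2jn^{2/3}$ to (3).

The contributions of the other values of $a$ are independent, symmetric and bounded by $|V|$. By Hoeffding's inequality, their total exceeds $jn^{3/4}$ in absolute value with probability at most $2\exp(-j^2n^{1/6}/2)$. For large $n$, a union bound over all $j\geq 2$ and the at most $n^j$ sets of size $j$ gives (3). ■

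Some hypothesis on $\mathbf H$ is needed. The graph of field multiplication, a classical vectorial bent function (Nyberg, 1991), shows that (1) is asymptotically tight for the Sylvester matrix at powers of four.

**Proposition 2** *Let $\mathbf H$ be the Sylvester matrix of order $n=2^k$. If $s\ge4$ is a power of four and $n\ge s^{3/2}$, then*
$$\mathrm{gap}_{n-s}(\hat{\mathbf H})\le\frac{1}{1-s^{-1/2}}\cdot\frac{\sqrt s}{n}.$$

**Proof** Let $q=\sqrt s$. Identify a subspace of the column set $\mathbb F_2^k$ with $\mathbb F_q^3$, and let $S=\{(a,b,ab):a,b\in\mathbb F_q\}$. Every nontrivial character of $\mathbb F_q^3$ sums over $S$ to $0$ or $\pm q$.

Put $\mathbf g=(q\mathbf 1_S-\mathbf 1)/(q-1)$ on the subspace and $\mathbf g=0$ elsewhere. Then $\mathbf g$ sums to zero, so $\mathbf w=(\mathbf 1-\mathbf g)/n$ lies in $\mathcal S^n$ and vanishes on $S$. Each entry of $\hat{\mathbf H}\mathbf w$ is $0$ or $\pm q^2/((q-1)n)$. ■

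## 3. A matching upper bound

**Theorem 3** *For every $\eta>0$ there is a constant $C$ with the following property. Let $s\ge C$ and $n\ge s^C$. Let $\mathbf U$ have $n$ columns, at most $n$ rows and entries in $[-1,1]$. Then for every $\mathbf w^0\in\mathcal S^n$ there is $\mathbf w\in\mathcal S^n$ with at most $n-s$ nonzero entries such that*
$$\|\mathbf U(\mathbf w-\mathbf w^0)\|_\infty\ \le\ (1+\eta)\sqrt{\frac\pi2}\cdot\frac{\sqrt s}{n}.$$

We remove one column at a time and freeze rows that come close to the allowed error, as in partial coloring (e.g. Lovett and Meka, 2015). Two lemmas supply the steps. The first is an instance of trace duality. Write $\mathbf u_i$ for the columns of $\mathbf U$.

**Lemma 4** *Let $\mathbf w\in\mathcal S^n$ have support $J$. Put $\mathbf z=\mathbf{Uw}$ and $E=\mathrm{span}\{\mathbf u_i-\mathbf z:i\in J\}$. Let $\mathbf N$ be a square matrix with positive trace and range contained in $E$, and let $\|\cdot\|$ be any norm on that range. Then there is $\mathbf w'\in\mathcal S^n$, supported on a proper subset of $J$, such that $\mathbf v=\mathbf U(\mathbf w'-\mathbf w)$ lies in the range of $\mathbf N$ and*
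$$\|\mathbf v\|\ \le\ \frac{\sum_iw_i\|\mathbf N(\mathbf u_i-\mathbf z)\|}{\mathrm{tr}\,\mathbf N}.$$

**Proof** If the columns in $J$ are affinely dependent, move $\mathbf w$ along a dependency until a weight vanishes. This gives $\mathbf v=0$.

Otherwise every $\mathbf x\in E$ can be written uniquely as $\sum_{i\in J}b_i(\mathbf x)\mathbf u_i$ with $\sum_ib_i(\mathbf x)=0$. Put $\mathbf v_i=\mathbf N(\mathbf u_i-\mathbf z)$. Then $\mathbf{Nx}=\sum_ib_i(\mathbf x)\mathbf v_i$ on $E$. Since $E$ contains the range of $\mathbf N$,
$$\mathrm{tr}\,\mathbf N=\sum_{i\in J}b_i(\mathbf v_i).$$
The positive terms of this sum add up to at least $\mathrm{tr}\,\mathbf N$. So some $i$ has $b_i(\mathbf v_i)>0$ and
$$\frac{w_i\|\mathbf v_i\|}{b_i(\mathbf v_i)}\le\frac{\sum_jw_j\|\mathbf v_j\|}{\mathrm{tr}\,\mathbf N}.$$
Set $w'_j=w_j-\tau b_j(\mathbf v_i)$ for $j\in J$, and increase $\tau$ from zero until the first weight vanishes. Then $\tau\le w_i/b_i(\mathbf v_i)$ and $\mathbf v=-\tau\mathbf v_i$. ■

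The natural choice of $\mathbf N$ is a rescaled orthogonal projection of codimension about $s$. However, its rows can have $\ell_1$ norm of order $\sqrt s$, and then a single step can use up a row's entire allowance. The next lemma replaces the projection by a contraction whose rows are shorter by any prescribed constant factor.[^2]

[^2]: The construction is modeled on the de la Vallée Poussin kernels for abelian groups (Rudin, 1962, Section 2.6). Counting polynomials of degree $p$ is also the idea behind the rank bound of Alon (2009).

We use a theorem of Forster (2002). Given $m\ge d$ vectors in $\mathbb R^d$, any $d$ of which are linearly independent, there is an invertible linear map such that the normalized images $\mathbf x_r$ satisfy $\sum_r\mathbf x_r\mathbf x_r^\top=(m/d)\mathbf I$.

**Lemma 5** *Let $W\subseteq\mathbb R^\rho$ be a subspace of dimension at most $\sigma$, where $\sigma\geq2$. Let $p\ge1$ and $m\ge\sigma^{p+1}$ be integers. There is a symmetric matrix $\mathbf M$ with*
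$$0\preceq\mathbf M\preceq\mathbf I,\qquad \mathbf MW=\{0\},\qquad \mathrm{tr}(\mathbf I-\mathbf M)\le2m+\frac{\rho\,\sigma^{p+1}}m,\tag{4}$$
*in which every row has $\ell_1$ norm at most $A=1+\sqrt{(\sigma+p)/(p+1)}$.*

**Proof** We first treat one block of $m$ coordinates and bound the average row norm. Write the restriction of $W$ to the block as $\{r\mapsto\langle\mathbf c,\boldsymbol\alpha_r\rangle:\mathbf c\in\mathbb R^\sigma\}$, for points $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_m\in\mathbb R^\sigma$. Let $d$ and $h$ count the monomials of degree $p$ and $p+1$ in $\sigma$ variables. Then
$$d\le h\le\sigma^{p+1},\qquad h/d=(\sigma+p)/(p+1).$$

Suppose the points are generic, so that any $d$ of their vectors of degree $p$ monomials are independent. Forster's theorem turns these vectors into unit vectors $\mathbf x_r$. Their Gram matrix $\mathbf G$ has unit diagonal, and each of its rows has squared length $m/d$.

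Let $\mathbf P$ be the orthogonal projection of $\mathbb R^m$ onto the span of the functions $r\mapsto f(r)\langle\mathbf x_r,\mathbf c\rangle$, with $f\in W$ and $\mathbf c\in\mathbb R^d$. Each of these is a form of degree $p+1$ in $\boldsymbol\alpha_r$, divided by the normalizing factor of $\mathbf x_r$. Hence $\mathrm{tr}\,\mathbf P\le h$.

Let $\mathbf Q=\mathbf P\circ\mathbf G$ be the entrywise product. By the Schur product theorem, both $\mathbf Q$ and $\mathbf I-\mathbf Q=(\mathbf I-\mathbf P)\circ\mathbf G$ are positive semidefinite. Also $\mathrm{tr}\,\mathbf Q\le h$. For $f\in W$, the definition of $\mathbf P$ gives
$$(\mathbf Qf)(r)=\sum_{r'}P_{rr'}\,f(r')\langle\mathbf x_{r'},\mathbf x_r\rangle=f(r)\langle\mathbf x_r,\mathbf x_r\rangle=f(r).$$
Finally, Cauchy–Schwarz gives
$$\sum_{r,r'}|Q_{rr'}|\le\|\mathbf P\|_F\|\mathbf G\|_F\le m\sqrt{h/d}.$$
So $\mathbf I-\mathbf Q$ annihilates $W$ on the block, and its absolute entries sum to at most $mA$. All these properties pass to limits. By perturbation and compactness, such a $\mathbf Q$ exists for nongeneric points as well.

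Now let $\mathcal M$ be the compact convex set of symmetric matrices satisfying (4), and let $\nu$ be any distribution on the $\rho$ coordinates. Sort the coordinates by decreasing $\nu$, and cut them into consecutive blocks $B_1,B_2,\dots$ of size $m$. Form a block diagonal matrix that is zero on $B_1$ and on any incomplete last block, and is $\mathbf I-\mathbf Q$ on every other block. It belongs to $\mathcal M$. Since $\nu_r\le\nu(B_{j-1})/m$ for $r\in B_j$, its rows $\mathbf M_r$ satisfy
$$\sum_r\nu_r\|\mathbf M_r\|_1\le\sum_{j\ge2}\frac{\nu(B_{j-1})}m\,mA\le A.$$
The left side is convex in $\mathbf M$ and linear in $\nu$. By the minimax theorem, a single $\mathbf M\in\mathcal M$ satisfies this bound for all $\nu$. ■

Our potential is the Gaussian isoperimetric function (see Bobkov, 1997), rescaled to $(-1,1)$. Eldan and Naor (2019) used the same function to slow down a rounding process for Max-Cut. With $\varphi$ and $\Phi$ the standard normal density and distribution function, it is
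$$\psi(y)=2\varphi\Big(\Phi^{-1}\Big(\frac{1+y}2\Big)\Big).$$
Differentiation gives $\psi''=-1/\psi$, and we have $0<\psi\le\psi(0)=\sqrt{2/\pi}$.

**Proof of Theorem 3** Add zero rows until $\mathbf U$ has $n$ rows, and put $\delta=(1+\eta)\sqrt{\pi s/2}\,/n$.

*Constants.* Choose $\epsilon\in(0,1/5)$ so small that
$$\frac2\pi\Big(1-\frac{\kappa}{(1+\eta)^2}\Big)\ge\epsilon^2,\qquad\text{where }\kappa=\frac{(1+\epsilon)^3}{(1-2\epsilon)^2}.\tag{5}$$
The set $\{\psi\ge\epsilon^2\}$ is compact in $(-1,1)$. So there is $\zeta>0$ such that
$$\psi(y)\ge\epsilon^2,\ \ |y'-y|\le\zeta\quad\Longrightarrow\quad|y'|<1,\ \ \psi(y')\ge\frac{\psi(y)}{1+\epsilon}.\tag{6}$$
We apply Lemma 5 with $\sigma=s+1$ and $m=\lceil2\sigma^{p+1}/\epsilon^2\rceil$, so that $A\le2+\sqrt{s/(p+1)}$. Choosing first $p$ and then $C$ large in terms of $\epsilon$ and $\zeta$, we have
$$A\le\zeta\epsilon^2\sqrt s/4,\qquad 2m+n\sigma^{p+1}/m\le\epsilon^2n.\tag{7}$$

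*One step.* For the current weights $\mathbf w$, put
$$\mathbf y=\mathbf U(\mathbf w-\mathbf w^0)/\delta,\qquad\Psi=\sum_r\psi(y_r).$$
Suppose that $\mathbf y\in(-1,1)^n$, that $\Psi\ge\epsilon n$, and that $\mathbf w$ has more than $n-s$ nonzero entries. We claim that the support can be made smaller while $\mathbf y$ stays in $(-1,1)^n$ and the new potential satisfies
$$\Psi'^2\ \ge\ \Psi^2-\kappa/\delta^2.\tag{8}$$

Let $\mathbf z$ and $E$ be as in Lemma 4. If the supporting columns are affinely dependent, one can be removed without changing $\mathbf y$. So assume they are independent, which gives $\dim E\ge n-s$. Put $R=\{r:\psi(y_r)\ge\epsilon^2\}$ and
$$E'=\Big\{\mathbf v\in E:\ \mathrm{supp}\,\mathbf v\subseteq R,\ \ \sum_r\psi'(y_r)v_r=0\Big\}.$$
This subspace has codimension at most $s+1$ in $\mathbb R^R$.

Let $\mathbf D$ be the diagonal matrix with entries $\sqrt{\psi(y_r)}$, $r\in R$. Apply Lemma 5 in $\mathbb R^R$ to $W=(\mathbf D^{-1}E')^\perp$. Put $\mathbf N=\mathbf{DMD}$, extended by zeros outside $R$. The range of $\mathbf M$ lies in $W^\perp$, so the range of $\mathbf N$ lies in $E'$. By (4), (7) and $\psi\le1$,
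$$\mathrm{tr}\,\mathbf N\ \ge\ \sum_{r\in R}\psi(y_r)-\mathrm{tr}(\mathbf I-\mathbf M)\ \ge\ \Psi-2\epsilon^2n\ \ge\ (1-2\epsilon)\Psi .$$

Every row of $\mathbf U$ has variance at most $1$ under $\mathbf w$, and $\mathbf M$ is a contraction. Therefore
$$\sum_iw_i\|\mathbf D^{-1}\mathbf N(\mathbf u_i-\mathbf z)\|_2\le\Big(\sum_{r\in R}\psi(y_r)\sum_iw_i(U_{ri}-z_r)^2\Big)^{1/2}\le\sqrt\Psi .$$
The row bound in Lemma 5 also gives $\|\mathbf N(\mathbf u_i-\mathbf z)\|_\infty\le2A$. Apply Lemma 4 with the norm
$$\|\mathbf v\|=\|\mathbf D^{-1}\mathbf v\|_2+\frac{\epsilon\sqrt\Psi}{2A}\|\mathbf v\|_\infty .$$
It removes a column by a step $\mathbf v\in E'$ with
$$\|\mathbf v\|\le\frac{1+\epsilon}{(1-2\epsilon)\sqrt\Psi}\le\frac2{\sqrt\Psi}.$$

Since $\Psi\ge\epsilon n$ and $\delta n\ge\sqrt s$, the second term of the norm and (7) give
$$\frac{\|\mathbf v\|_\infty}{\delta}\le\frac{4A}{\epsilon\Psi\delta}\le\frac{4A}{\epsilon^2\sqrt s}\le\zeta .$$
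So (6) applies along the whole step in every row that moves, and $\mathbf y$ stays in $(-1,1)^n$. In the Taylor expansion of the potential, the linear term vanishes because $\mathbf v\in E'$. Using $\psi''=-1/\psi$ and (6),
$$\Psi'\ \ge\ \Psi-\frac{1+\epsilon}{2\delta^2}\|\mathbf D^{-1}\mathbf v\|_2^2\ \ge\ \Psi-\frac{\kappa}{2\delta^2\Psi}.$$
Together with $\Psi'^2\ge\Psi^2+2\Psi(\Psi'-\Psi)$, this proves (8).

*Iteration.* Start at $\mathbf w^0$, where $\Psi^2=2n^2/\pi$. After at most $s$ steps, (8) and (5) give
$$\Psi^2\ \ge\ \frac{2n^2}\pi-\frac{s\kappa}{\delta^2}=\frac{2n^2}\pi\Big(1-\frac\kappa{(1+\eta)^2}\Big)\ \ge\ \epsilon^2n^2 .$$
Hence the process can continue until at most $n-s$ weights remain. At that point $\|\mathbf y\|_\infty<1$, as required. ■

Taking $\mathbf{Uw}^0=0$ in Theorem 3 and combining it with Theorem 1 gives the announced result.

**Corollary 6** *Let $n$ range over powers of two and numbers $q+1$ with $q\equiv3\pmod4$ a prime power. In the range (2), the maximum of $\mathrm{gap}_{n-s}(\mathbf U)$ over $(n-1)\times n$ sign matrices with $\mathrm{val}_D(\mathbf U)=0$ is*
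$$\big(\sqrt{\pi/2}+o(1)\big)\frac{\sqrt s}n .$$
*Every scattered Hadamard matrix attains it up to a factor $1+o(1)$.*

So in this range the second conjecture of Nie et al. holds asymptotically for scattered matrices. By Proposition 2, it fails for the Sylvester matrix by the factor $\sqrt{\pi/2}-o(1)$ when $s$ is a power of four.

## 4. Game matrices with a few more rows

For any matrix with entries in $[-1,1]$ and $\mathrm{val}_D=0$, dropping the $s$ smallest weights of an optimal vote and rescaling gives $\mathrm{gap}_{n-s}\le s/(n-s)$. For fixed $s$, logarithmically many additional rows make this trivial bound nearly tight. So the shape of the matrix is essential in Theorem 3.

**Proposition 7** *For every $s\ge1$ and $\eta\in(0,1]$ there is $C'$ such that, for all $n>s$, some matrix $\mathbf U$ with $n$ columns, at most $n+C'\log n$ rows and entries in $[-1,1]$ has $\mathrm{val}_D(\mathbf U)=0$ and $\mathrm{gap}_{n-s}(\mathbf U)\ge s/((1+\eta)n)$.*

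**Proof** Let $\mu=\eta/(2s^3)$ and $q=\lceil2/\mu\rceil$. Choose $L=O(\mu^{-2}\log n)$ maps $c_l:[n]\to[q]$, and let $K_{ji}$ be the fraction of $l$ with $c_l(i)=c_l(j)$. By Hoeffding's inequality, a random choice has $K_{ji}\le\mu$ for all $i\ne j$ with positive probability.

Take two kinds of rows, both with entries in $[0,1]$:

- the $n$ rows of $(\mathbf K-\mathbf I)/\mu$;
- the $2^qL$ indicator vectors of the sets $c_l^{-1}(T)$, for $T\subseteq[q]$.

Subtract its mean from each row to obtain $\mathbf U$. The uniform vote shows that $\mathrm{val}_D(\mathbf U)=0$.

Let $\mathbf w\in\mathcal S^n$ vanish on a set $S$ of size $s$. Put $\gamma=\|\mathbf{Uw}\|_\infty$ and $\mathbf x=\mathbf w-\mathbf 1/n$. Each of the original rows has inner product at most $\gamma$ with $\mathbf x$ in absolute value. The rows of the first kind give
$$\sum_{j\in S}(\mathbf{Kx})_j\le-s/n+s\mu\gamma .$$
The left side is the average over $l$ of $\sum_{j\in S}\sum_{i:\,c_l(i)=c_l(j)}x_i$. By the rows of the second kind, this quantity is at least $-\gamma$ if $c_l$ is injective on $S$, and at least $-s\gamma$ in any case. Injectivity fails for at most a fraction $s^2\mu$ of the maps. Hence
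$$s/n\le(1+s\mu+s^3\mu)\gamma\le(1+\eta)\gamma.\qquad■$$

Our results do not cover values of $s$ that grow like an arbitrary fixed power of $n$. The proof of Theorem 3 needs $n\ge s^C$ only to apply Lemma 5, and we expect that this restriction can be removed.

**Conjecture** *Theorem 3 remains true when $n\ge s^C$ is replaced by $n\ge Cs$.*
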